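# The value of shared plans in nested distributed MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested distributed MPC replaces the linear controller of a tube scheme by an optimizer that knows the plans of neighbouring subsystems. We bound how much this can shrink the worst-case tube. Consider a controllable linear subsystem with $n$ states, $m$ inputs and symmetric convex constraints, whose disturbance set is a zonotope or a sum of ellipsoids, centred at the origin, with $q$ generators in total. A controller that knows the entire disturbance sequence is compared with a causal linear law, both starting from rest with the same lead time. We prove that the linear tube need only be larger by a factor $Cn\sqrt{\log(2\min\{n,m,q\})}$, where $C$ is an absolute constant. A factor of order $n$ occurs with $m=q=1$, even against nonlinear causal laws. The largest possible gain from plans is therefore of order exactly $n$ when $m$ or $q$ is bounded, and is determined up to $\sqrt{\log n}$ otherwise. In contrast, one extra sample of lead time can be worth an arbitrarily large factor.

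## 1. Introduction

Model predictive control (MPC) of a large plant is often divided among local controllers, each of which must cope with the actions of the others. Tube-based schemes achieve this without iteration (Farina and Scattolini, 2012; Riverso and Ferrari-Trecate, 2012; Hernandez and Trodden, 2016). Following Mayne et al. (2005), they treat interactions as bounded disturbances and reserve part of each constraint set for a linear ancillary controller. The size of this reserve limits the coupling that can be tolerated.

Baldivieso Monasterios et al. (2017) proposed making the ancillary controller a second MPC, supplied with the plans of the neighbours. Such a controller is nonlinear and sees future disturbances. Its share of the constraints, however, is still selected by the linear program (LP) of Raković et al. (2007), which searches over causal linear laws. How much smaller could the tube be if the plans were fully exploited?

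For signals measured by their energy, the answer is classical. By the Toeplitz corona theorem (Arveson, 1975; Leech, 2014), a gain that can be achieved from rest for each disturbance separately is also achieved by one causal linear law. Constraints, however, concern peak values, and for these even causal nonlinear controllers can beat linear ones (Stoorvogel, 1995). Liu and Ozay (2021, 2023) study how the invariant sets of a given system grow with preview, and Liu and Seiler (2026) treat the convergence of $H_\infty$ preview controllers. We know of no earlier bound on the peak advantage of a fully informed controller that depends on dimensions alone.

In this paper we give such a bound, for symmetric convex constraints and disturbance sets that are sums of centred ellipsoids or segments. When the two controllers have the same lead time, knowing the whole plan reduces the worst-case tube by a factor of at most $Cn\sqrt{\log(2\min\{n,m,q\})}$. The bound does not depend on the time constants, the number of constraints or the lead time, and the order $n$ is attained.

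The proof does not pass through an $H_\infty$ bound, which can already cost a factor $\sqrt n$ (Section 6). Instead, it splits the frequency axis according to the group delay of the system. We borrow a Hankel matrix estimate from Boyd and Doyle (1987), the Gaussian averaging used to prove the little Grothendieck inequality, the idea of analytic partitions of unity adapted to a weight (Bourgain, 1984), and the idea of smooth outer functions that vanish on a given set (Carleson, 1952).

Section 2 states the problem and Section 3 reduces it to interpolation. Section 4 constructs two families of filters. The upper and lower bounds are proved in Section 5, and Section 6 gives two examples.

*Notation:* $\oplus$ is the Minkowski sum, $\mathbb B$ is a Euclidean unit ball, and $|\cdot|$ is the Euclidean or Frobenius norm. A PC-set is a convex compact neighbourhood of the origin. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. For a matrix function $F=\sum_tF_t\lambda^t$ on the unit circle $\mathbb T$,
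$$\|F\|_1=\sum_t|F_t|,\qquad \|F\|_2^2=\sum_t|F_t|^2,\qquad P_-F=\sum_{t<0}F_t\lambda^t .$$
$F$ is *summable* if $\|F\|_1<\infty$, and $F^*$ is its pointwise adjoint. $H^2$ and $H^\infty$ are the Hardy spaces of the disc. We often use $P_-(hP_-F)=P_-(hF)$ for $h\in H^\infty$. Distances on $\mathbb T$ are arc lengths.

## 2. Problem Statement

Consider the coupled subsystems
$$x_i^+=A_{ii}x_i+B_{ii}u_i+\sum_{j\in\mathcal N_i}(A_{ij}x_j+B_{ij}u_j),\qquad x_i\in\mathbb X_i,\quad u_i\in\mathbb U_i .$$
The interaction term lies in $\mathbb W_i=\bigoplus_{j\in\mathcal N_i}(A_{ij}\mathbb X_j\oplus B_{ij}\mathbb U_j)$. We fix one subsystem and drop its index. The deviations $e\in\mathbb R^n$ and $f\in\mathbb R^m$ of its state and input from their nominal values obey
$$e(k)=Ae(k-1)+Bf(k-1)+w(k-\tau),\qquad k\ge0, \tag{1}$$
with all signals zero at negative times. A *plan* is any sequence $w(0),w(1),\dots$ in $\mathbb W$. The integer $\tau\ge0$ is the *lead time*: the controller may start acting $\tau$ steps before the plan first affects the state.

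**Assumption 1.** The pair $(A,B)$ is controllable.

**Assumption 2.** $\mathbb Y=\mathbb X\times\mathbb U$ is a PC-set with $\mathbb Y=-\mathbb Y$.

**Assumption 3.** $\mathbb W=\bigoplus_lE_l\mathbb B$, for finitely many matrices $E_l$ with $q\ge1$ columns in total.

Assumption 3 holds, for example, when the neighbours' constraint sets are centred boxes or ellipsoids. We put $\nu=\min\{n,m,q\}$.

A *response* is a sequence of linear maps $\phi_t=(D_t,M_t)$ on the span of $\mathbb W$, zero for $t<0$, such that $D_t=AD_{t-1}+BM_{t-1}+\delta_{t\tau}I$. Under the linear law $f(k)=\sum_tM_tw(k-t)$ we have $(e(k),f(k))=\sum_t\phi_tw(k-t)$.

**Definition 1 (Tube sizes).** Consider the infimum of those $\eta$ for which some controller keeps $(e(k),f(k))\in\eta\mathbb Y$ for all $k$ and all plans. It is denoted by

- $\eta^{\rm plan}$ if $f(k)$ may depend on the entire plan;
- $\eta^{\rm causal}$ if $f(k)$ may be any function of $w(0),\dots,w(k)$;
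- $\eta^{\rm lin}$ if the controller is linear with a finitely supported response.

Thus $\eta^{\rm plan}\le\eta^{\rm causal}\le\eta^{\rm lin}<\infty$. All three are proportional to the strength of the coupling.

**Remark 1.** For $\tau=0$, a causal law needs no communication, since $w(k)$ can be recovered from the measured states. The linear laws are then those searched by the LP of Raković et al. (2007). For $\tau=1$, equation (1) is the prediction model of the ancillary problem of nested MPC, started at zero error. A causal law then needs only the present term of the plan.

## 3. Reduction to Interpolation

In Sections 3 and 4, Assumptions 1–3 hold and $\mathbb Y$ is scaled so that $\eta^{\rm plan}<1$. For a function $F$ whose values are maps on the span of $\mathbb W$, let
$$\|F\|_{\mathbb W}=\sum_l\|FE_l\|_1 .$$

### 3.1 Quadratic weights

**Proposition 1.** Suppose that, for every $\Sigma\succ0$ with $y^\top\Sigma y\le1$ on $\mathbb Y$, some response satisfies $\|\Sigma^{1/2}\phi\|_{\mathbb W}\le\gamma$. Then $\eta^{\rm lin}\le\gamma$.

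*Proof.* A linear law achieves the size $\eta$ if and only if
$$J(\phi,c)=\sum_{t,l}|(\phi_tE_l)^\top c|\le\eta$$
for every $c$ in the polar set $\mathbb Y^\circ$. The probability measures $\alpha$ on $\mathbb Y^\circ$ form a compact convex set. The integral $\int J\,d\alpha$ is continuous and affine in $\alpha$, and convex in $\phi$. By the minimax theorem,
$$\eta^{\rm lin}=\max_\alpha\inf_\phi\int J\,d\alpha ,$$
where $\phi$ is finitely supported.

Given $\alpha$, let $\alpha'$ be its mixture with the uniform measure on $\mathbb Y^\circ$, the latter having weight $\epsilon$. Then $\Sigma=\int cc^\top d\alpha'$ satisfies the hypothesis, and Cauchy–Schwarz gives $(1-\epsilon)\int J\,d\alpha\le\|\Sigma^{1/2}\phi\|_{\mathbb W}$. A summable response is approximated in this norm by finitely supported ones, by switching to a deadbeat gain at a late time. Let $\epsilon\to0$. ∎

### 3.2 Parametrization of responses

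Fix such a $\Sigma$ and put $z=\Sigma^{1/2}(e,f)$. Linear-quadratic theory provides $X\succ0$, $R\succ0$ and a stabilizing gain $K$ such that
$$|z|^2+(Ae+Bf)^\top X(Ae+Bf)=e^\top Xe+|a|^2,\qquad a=R^{1/2}(f-Ke).$$
Write $A_0=A+BK$, $B_0=BR^{-1/2}$ and $z=C_0e+F_0a$. With $\lambda$ as the unit delay, (1) becomes
$$z=\Phi w+\Theta a,\qquad \Phi=\lambda^\tau C_0(I-\lambda A_0)^{-1},\qquad \Theta=F_0+\lambda C_0(I-\lambda A_0)^{-1}B_0 . \tag{2}$$
The quadratic identity implies $\Theta^*\Theta=I$ on $\mathbb T$. Hence $\Lambda=I-\Theta\Theta^*$ is, at each point, an orthogonal projection of rank $n$.

Suppose that $\Psi$ is summable and
$$P_-\Psi=P_-(\Theta^*\Phi). \tag{3}$$
Then the law $a=(\Psi-\Theta^*\Phi)w$ is causal, and its response satisfies
$$\Sigma^{1/2}\phi=\Lambda\Phi+\Theta\Psi . \tag{4}$$
Complex coefficients are harmless, since we may take their real parts. It remains to bound $\Lambda\Phi$, and to solve (3) with $\Theta\Psi$ small.

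### 3.3 A consequence of feasibility for all plans

The condition $\eta^{\rm plan}<1$ is used only through the next result.

**Proposition 2 (Domination).** If $L$ is summable and $P_-(L\Theta)=0$, then
$$\|P_-(L\Phi)\|_{\mathbb W}\le\sqrt{\pi/2}\,\|P_-L\|_1 .$$
Consequently, $\|\Lambda\Phi\|_{\mathbb W}\lesssim n$.

*Proof.* By stacking real and imaginary parts, we may assume that $L$ has real coefficients. For each plan, (2) has a solution with $|z(k)|\le1$ and $a$ bounded. Convolve (2) with $L$ and evaluate at time $-1$. The term in $a$ vanishes, leaving
$$\sum_{k\ge0}(L\Phi)_{-1-k}\,w(k)=\sum_{k\ge0}L_{-1-k}\,z(k).$$
Pairing with a vector $y$ and maximizing over plans gives
$$\sum_{t<0}\sum_l|((L\Phi)_tE_l)^\top y|\le\sum_{t<0}|L_t^\top y| .$$
For a standard Gaussian $y$ and any matrix $M$, we have $\sqrt{2/\pi}\,|M|\le\mathbb E|M^\top y|\le|M|$. Averaging over $y$ proves the first claim.

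Taking $L=\lambda^{-T}\Lambda$ and $T\to\infty$ gives $\|\Lambda\Phi\|_{\mathbb W}\lesssim\|\Lambda\|_1$. The block Hankel matrices $[\Lambda_{k+t+1}]_{k,t\ge0}$ and $[\Lambda_{k+t+2}]_{k,t\ge0}$ have norm at most $1$ and rank at most $n$. In each, therefore, the nuclear norms of the diagonal blocks sum to at most $n$. Since $\Lambda_{-t}=\Lambda_t^\top$ and $|\Lambda_0|\le\sqrt n$, we obtain $\|\Lambda\|_1\le4n+\sqrt n$. ∎

## 4. Selection of the Filters

We solve (3) one time scale at a time. For $j\ge1$, let $s_j=2^{-j}$ and $r_j=1-s_j$. For $\rho=P_-\rho$, define
$$[\rho]_j=\sup_{T\ge1}\,(1+s_jT)\Big(\sum_{t\le-T}|\rho_t|^2\Big)^{1/2}.$$
This norm penalizes durations longer than $2^j$.

**Definition 2.** A family of scalar functions $G_j\in H^\infty$, $j\ge1$, is *admissible* if $|G_j|\le1$, $G_j(0)>0$, $G_j=1$ for all large $j$, and
$$\sum_j2^j\big(1-G_j(0)\big)\lesssim n .$$

The product of two admissible families is admissible.

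Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A_0$, and let $b$ be the Blaschke product with these zeros. Then $b\Theta^*\in H^\infty$. The group delay of $b$,
$$\omega(\zeta)=|b'(\zeta)|=\sum_k\frac{1-|\lambda_k|^2}{|\zeta-\lambda_k|^2},\qquad\zeta\in\mathbb T,$$
has mean $n$.

For an integrable $u\ge0$ on $\mathbb T$, let $\mathcal P[u]$ be its Poisson integral. Let $\mathcal O[u]$ be the outer function that has modulus $\exp(-\mathcal P[u])$ and is positive at $0$. Then $1-\mathcal O[u](0)$ is at most the mean of $u$. We also use that the Poisson kernel at radius $r_j$ and angle $|x|\le\pi$ is comparable to $s_j/(s_j^2+x^2)$.

### 4.1 Filters that shorten signals

**Proposition 3.** There is an admissible family $(g_j)$ with the following properties.

(i) If $bF\in H^2$, then $[P_-(g_jF)]_j\lesssim\|F\|_2$.

(ii) For every scalar $\chi\in H^\infty$, the function $\psi=P_-(g_j\chi\Theta^*\Phi)$ satisfies
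$$\sum_l\max_{\mathbb T}|\psi E_l|\lesssim2^{j/2}\sqrt{\log2\nu}\;\|\chi\|_2 .$$

*Proof.* The operator $\Gamma y=P_-(\Theta^*y)$ is a contraction on vector-valued $H^2$. Each function in its range has coefficient $B_0^\top(A_0^\top)^{t-1}\xi$ at index $-t$, for some $\xi\in\mathbb C^n$. The range therefore has an orthonormal basis of at most $n$ summable functions $\gamma_k$. Put $\Omega=\omega+\sum_k|\gamma_k|^2$. This function is bounded and has mean at most $2n$.

Fix $j$, and write $s=s_j$ and $r=r_j$. Factor $b=b^{\rm s}b^{\rm f}$, where $b^{\rm s}$ carries the zeros with $|\lambda_k|>r$ and $b^{\rm s}(0)>0$. Define
$$O=\mathcal O[\log_+(s\Omega)],\qquad g_j(\lambda)=O(\lambda)\,O(r\lambda)\,b^{\rm s}(\lambda).$$
Then $g_j=1$ for large $j$, and
$$1-g_j(0)\le2\operatorname{mean}\log_+(s_j\Omega)+\sum_{k:\,1-|\lambda_k|<s_j}(1-|\lambda_k|).$$
Admissibility follows from $\sum_j2^j\log_+(2^{-j}x)\lesssim x$ and $\sum_{j:\,s_j>\epsilon}2^j\epsilon\le2$.

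For (i), let $\omega^{\rm f}$ be the group delay of $b^{\rm f}$. The zeros of $b^{\rm f}$ are at distance at least $s$ from $\mathbb T$, so
$$\omega^{\rm f}(\xi)\ge\omega^{\rm f}(\zeta)\,(1+|\xi-\zeta|/s)^{-2},\qquad \xi,\zeta\in\mathbb T.$$
Take logarithms and integrate in $\xi$ against the Poisson kernel at $r\zeta$. Since $\Omega\ge\omega^{\rm f}$, this gives $|O(r\zeta)|\,\omega^{\rm f}(\zeta)\lesssim1/s$. Cauchy's estimate bounds the derivative of $O(r\zeta)$ by $1/s$. Hence $\mu(\zeta)=O(r\zeta)\overline{b^{\rm f}(\zeta)}$ is bounded by $1$ and has Lipschitz constant $\lesssim1/s$.

Now $g_jF=\mu\cdot(ObF)$, with $ObF\in H^2$. By Jackson's theorem, $\mu$ is uniformly within $C/(sT)$ of a trigonometric polynomial of degree less than $T$. That polynomial contributes nothing to the coefficients of $g_jF$ with index $t\le-T$. This proves (i).

For (ii), put $h=g_j\chi$ and $L=P_-(h\Theta^*)$. The columns of $L$ and $\psi$ lie in the range of $\Gamma$, so both are summable. Moreover $P_-(L\Theta)=0$ and $P_-(L\Phi)=\psi$.

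Choose $\zeta_l$ to maximize $|\psi E_l|$, and let $\Pi$ project orthogonally onto the span of the columns of all the matrices $\psi(\zeta_l)E_l$. There are $q$ columns, all in the range of $B_0^\top$, so $\operatorname{rank}\Pi\le\nu$. Proposition 2 applied to $\Pi L$ gives
$$\sum_l\max_{\mathbb T}|\psi E_l|\le\|\Pi\psi\|_{\mathbb W}\lesssim\|\Pi L\|_1\le\sum_{i\ge0}c_i,\qquad c_i^2=2^i\sum_{2^i\le-t<2^{i+1}}|\Pi L_t|^2 .$$

We bound the $c_i$ in two ways. First, (i) with $F=\chi\Pi\Theta^*$ gives
$$c_i\lesssim\sqrt\nu\;2^{-|i-j|/2}\,2^{j/2}\|\chi\|_2 . \tag{5}$$
Second, $\sum_{t<0}|t||L_t|^2$ is the squared Hilbert–Schmidt norm of the Hankel operator $y\mapsto P_-(Ly)=P_-(h\Gamma y)$. Since $|g_j|^2\Omega\le2^j$ on $\mathbb T$,
$$\sum_ic_i^2\le\sum_k\|h\gamma_k\|_2^2\le\operatorname{mean}(|h|^2\Omega)\le2^j\|\chi\|_2^2 . \tag{6}$$
To finish, use (6) and Cauchy–Schwarz for the terms with $|i-j|\le\log_2\nu$, and (5) for the others. ∎

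### 4.2 Filters that permit cheap interpolation

A short signal may still excite a slow mode of $\Theta$. We prevent this by notching the slow frequencies. Only clustered notches are included in the admissible family, because well separated notches can be inverted on short signals at bounded cost.

**Proposition 4.** There are an admissible family $(p_j)$ and linear operators $\mathcal T_j$, acting entrywise, such that every $m$-row function $\rho=P_-\rho$ with $[\rho]_j<\infty$ satisfies
$$P_-\mathcal T_j\rho=P_-(p_j\rho),\qquad\|\Theta\,\mathcal T_j\rho\|_1\lesssim2^{j/2}[\rho]_j .$$

*Proof.* **Step 1: a set of at most $2n$ frequencies.** Let $S\subset\mathbb T$ consist of the points $\lambda_k/|\lambda_k|$ for $\lambda_k\ne0$, together with $n$ points that cut $\mathbb T$ into arcs on each of which $\omega$ has integral $2\pi$. Put $d(\zeta)=\operatorname{dist}(\zeta,S)$.

We have $|\zeta-\lambda_k|\ge d(\zeta)/\pi$ for all $k$. Hence $\omega\ge\omega(\zeta)/(1+\pi)^2$ on the arc of radius $d(\zeta)$ about $\zeta$. The integral of $\omega$ over that arc is at most $2\pi$, so $\omega\lesssim1/d$.

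The rational Bernstein inequality (Li et al., 1995) states that $|F'|\le\omega\max_{\mathbb T}|F|$ on $\mathbb T$ whenever $F$ is a polynomial of degree at most $n$ divided by $\prod_k(1-\bar\lambda_k\lambda)$. The case of zero $\lambda_k$ follows by continuity. Applying it to $y_1^*\Theta y_2$ for unit vectors $y_1,y_2$ yields
$$\|\Theta'\|_{\rm op}\lesssim1/d\quad\text{on }\mathbb T. \tag{7}$$

**Step 2: smooth notches.** On each arc $(\theta_1,\theta_2)$ of $\mathbb T\setminus S$, let $\tilde d(\theta)=(\theta-\theta_1)(\theta_2-\theta)/(\theta_2-\theta_1)$, so that $d/2\le\tilde d\le d$. For $s=s_i$ and $r=r_i$, define
$$u_i=\log(1+s/\tilde d),\qquad O_i=\mathcal O[u_i],\qquad H_i(\lambda)=O_i(\lambda)^2\,O_i(r\lambda).$$
We claim that $H_i\Theta$ has Lipschitz constant $\lesssim1/s$ on $\mathbb T$, in operator norm.

Fix $\zeta\notin S$, with angle $\theta$, and put $U=\mathcal P[u_i](r\zeta)$. The formula for the derivative of a conjugate function gives
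$$|(\log O_i)'(\zeta)|\lesssim|u_i'(\theta)|+\Big|\,{\rm p.v.}\!\int_{-\pi}^{\pi}\frac{u_i(\theta+x)-u_i(\theta)}{\sin^2(x/2)}\,dx\Big| .$$
We have $|u_i'|\lesssim1/d$ and $|u_i''|\lesssim1/d^2$, so the first term and the range $|x|\le d/2$ contribute $\lesssim1/d$. For $|x|>d/2$ we have $x^{-2}\lesssim(1+s/d)^2/(s^2+x^2)$, so this range contributes $\lesssim u_i(\theta)/d+(1+s/d)^2U/s$. Altogether,
$$|(\log O_i)'(\zeta)|\lesssim(1+s/d)^2(1+U)/s .$$
Now $|O_i(\zeta)|\le(1+s/d)^{-1}$ and $|O_i(r\zeta)|=\exp(-U)$. With Cauchy's estimate for $O_i(r\lambda)$, this gives $|H_i'|\lesssim1/s$. By (7), $|H_i|\,\|\Theta'\|_{\rm op}\lesssim1/s$ as well. Finally $H_i\to0$ at the points of $S$, which proves the claim.

By Cauchy–Schwarz, $\|F\|_1\lesssim2^{i/2}(\|F\|_2+2^{-i}\|F'\|_2)$ for any Lipschitz $F$. Therefore, if $\sigma$ has coefficients only at indices in $[-2^i,-1]$,
$$\|\Theta H_i\sigma\|_1\lesssim2^{i/2}\|\sigma\|_2 . \tag{8}$$

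**Step 3: the clustered notches.** List $S$ as $\zeta_1,\zeta_2,\dots$, each time choosing a point farthest from those already listed. Let $d_k$ be the distance from $\zeta_k$ to its predecessors, with $d_1=\infty$. Then $S_j=\{\zeta_k:d_k\ge s_j\}$ is an $s_j$-separated initial segment of the list. Define
$$v_j=\log_+\frac{s_j}{d}-\log_+\frac{s_j}{\operatorname{dist}(\cdot,S_j)}=\log\frac{\min\{s_j,\operatorname{dist}(\cdot,S_j)\}}{\min\{s_j,d\}},\qquad p_j=\mathcal O[4v_j].$$
The second expression shows that $v_j\ge v_{j+1}\ge0$. Also $v_j=0$ for large $j$.

Add the remaining points of $S$ to $S_j$ in order. Adding $\zeta_k$ raises $\log_+(s_j/\operatorname{dist})$ only at distances $x<s_j$ from $\zeta_k$, and there by at most $\log(1+d_k/x)\le\sqrt{d_k/x}$. Hence
$$\sum_j2^j\operatorname{mean}v_j\lesssim\sum_k\ \sum_{j:\,s_j>d_k}\sqrt{d_k/s_j}\lesssim n,$$
and $(p_j)$ is admissible.

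By separation, $\log_+(s_i/\operatorname{dist}(\cdot,S_i))$ has integral $\lesssim s_i$ over every arc of length $s_i$. Its Poisson integral is thus $\lesssim1$ on $|\lambda|=r_i$. Since $u_i\le\log_+(s_i/d)+\log3$, we get $\mathcal P[u_i]\le\mathcal P[v_i]+C$ on that circle. Harnack's inequality gives $\mathcal P[u_i](r_i\lambda)\le2\mathcal P[u_i](\lambda)$ there. Hence $-\log|H_i|\le4\mathcal P[v_i]+4C$, and
$$|p_j/H_i|\lesssim1\quad\text{on }|\lambda|=r_i,\quad\text{for all }i\ge j. \tag{9}$$

**Step 4: the operator.** Write $\rho=\sum_{i\ge j}\rho^i$, where $\rho^j$ carries the indices in $[-2^j,-1]$ and, for $i>j$, $\rho^i$ carries those in $[-2^i,-2^{i-1})$. Then $\|\rho^i\|_2\lesssim2^{j-i}[\rho]_j$.

The function $H_i$ has no zeros in the open disc. Let $\sigma^i$ be the principal part at $0$ of $(p_j/H_i)\rho^i$. Its indices lie in $[-2^i,-1]$, and $P_-(H_i\sigma^i)=P_-(p_j\rho^i)$. For functions with such indices, the $L^2$ norms on $|\lambda|=r_i$ and on $\mathbb T$ differ by a factor of at most $4$. So (9) gives $\|\sigma^i\|_2\lesssim\|\rho^i\|_2$.

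Set $\mathcal T_j\rho=\sum_{i\ge j}H_i\sigma^i$. The series converges in $L^2$, so $P_-\mathcal T_j\rho=P_-(p_j\rho)$. By (8),
$$\|\Theta\,\mathcal T_j\rho\|_1\lesssim\sum_{i\ge j}2^{i/2}\,2^{j-i}[\rho]_j\lesssim2^{j/2}[\rho]_j .\qquad∎$$

## 5. The Value of Shared Plans

### 5.1 Upper bound

The two families combine into a partition of unity, which yields the main result.

**Theorem 1 (Value of plans).** There is an absolute constant $C$ such that, under Assumptions 1–3 and for every lead time $\tau\ge0$,
$$\eta^{\rm lin}\le C\,n\sqrt{\log\big(2\min\{n,m,q\}\big)}\;\eta^{\rm plan}.$$

*Proof.* By scaling, it suffices to treat $\eta^{\rm plan}<1$ and show $\eta^{\rm lin}\lesssim n\sqrt{\log2\nu}$. By (4) and Propositions 1 and 2, we need only solve (3) with $\|\Theta\Psi\|_{\mathbb W}\lesssim n\sqrt{\log2\nu}$. Such a $\Psi=\Theta^*(\Theta\Psi)$ is automatically summable.

The family $G_j=g_j^2p_j$ is admissible. Put $G_0=0$ and $\kappa_j=2-G_j(0)-G_{j+1}(0)$, so that $\sum_{j\ge0}2^j\kappa_j\lesssim n$. The polynomial $Q(x)=3x^2-2x^3$ satisfies
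$$Q(x)-Q(y)=x(x-y)(3-2x-y)+y(x-y)(3-x-2y).$$
Apply this to the finite telescoping sum $1=\sum_{j\ge0}\big(Q(G_{j+1})-Q(G_j)\big)$, and use $\|1-G_j\|_2^2\le2(1-G_j(0))$. This writes $1$ as a finite sum with, for each $j\ge0$, at most two terms
$$G_i\,\chi\tilde\chi,\qquad i\in\{j,j+1\},\quad i\ge1,\qquad\chi,\tilde\chi\in H^\infty,\qquad\|\chi\|_2,\ \|\tilde\chi\|_2\lesssim\sqrt{\kappa_j}.$$

For one such term, define
$$\psi=P_-(g_i\chi\Theta^*\Phi),\qquad\rho=P_-(g_i\tilde\chi\psi).$$
Then $P_-\mathcal T_i\rho=P_-(G_i\chi\tilde\chi\,\Theta^*\Phi)$. Since $b\psi\in H^2$, we may apply Propositions 4, 3(i) and 3(ii) in turn:
$$\|\Theta\,\mathcal T_i\rho\|_{\mathbb W}\lesssim2^{i/2}\sum_l[\rho E_l]_i\lesssim2^{i/2}\|\tilde\chi\|_2\sum_l\max_{\mathbb T}|\psi E_l|\lesssim2^j\kappa_j\sqrt{\log2\nu}.$$
The sum $\Psi$ of the functions $\mathcal T_i\rho$ over all terms solves (3) and obeys the required bound. ∎

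**Remark 2.** Assumption 3 can be dropped at a price. If $\mathbb W$ is any symmetric convex compact set of dimension $q$, John's theorem gives an ellipsoid $\mathcal E$ with $\mathcal E\subseteq\mathbb W\subseteq\sqrt q\,\mathcal E$. Applying Theorem 1 to $\mathcal E$ gives $\eta^{\rm lin}\lesssim n\sqrt{q\log2q}\;\eta^{\rm plan}$.

The ancillary problem of Baldivieso Monasterios et al. (2017) imposes (1) with $\tau=1$, together with $e\in\beta^x\mathbb X$ and $f\in\beta^u\mathbb U$ over its horizon, where $\beta^x,\beta^u>0$.

**Corollary 1 (Nested MPC).** Let Assumptions 1–3 hold. Suppose that the ancillary problem is feasible from zero error for every finite sequence in $\mathbb W$, of any length, with some horizon exceeding that length. Then a linear law that uses only present and past disturbances meets the same state and input constraints for all disturbances in $\mathbb W/(Cn\sqrt{\log2\nu})$, where $C$ is an absolute constant.

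*Proof.* Replace $\mathbb Y$ by $\beta^x\mathbb X\times\beta^u\mathbb U$. The feasible trajectories for the truncations of an infinite plan have a pointwise convergent subsequence, so $\eta^{\rm plan}\le1$. Apply Theorem 1, with a slightly larger constant, and rescale $\mathbb W$. ∎

### 5.2 Lower bound

The next result shows that the order $n$ is attained, and that the gain can come from the plans alone rather than from nonlinearity.

**Theorem 2 (Sharpness).** For every $n\ge2$ and $\tau\ge0$ there is a subsystem satisfying Assumptions 1–3, with $m=q=1$ and $\mathbb Y=[-1,1]^{n+1}$, for which
$$\eta^{\rm plan}\le9/4,\qquad\eta^{\rm causal}\ge1.9\,(n-1).$$

*Proof.* Let $\epsilon_i=100^{-i}/(\tau+1)$ and $c_i=(-1)^i$. Identify the plan with a scalar sequence in $[-1,1]$, and put $v(k)=w(k+1-\tau)$. The subsystem is
$$e_i(k+1)=(1+\epsilon_i)e_i(k)+\epsilon_i\big(f(k)-c_iv(k)\big),\qquad i=1,\dots,n,$$
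for $k\ge-1$, with $e(-1)=0$ and $f(-1)=0$. It is controllable because the $\epsilon_i$ are distinct and nonzero.

Let $\pi_i(t)=\epsilon_i(1+\epsilon_i)^{-t-1}$, a probability distribution on $t\ge0$. For bounded $f$, the only bounded solution of the recursion is
$$e_i(k)=-\sum_{t\ge0}\pi_i(t)\big(f(k+t)-c_iv(k+t)\big). \tag{10}$$

Suppose first that the plan is known. The intervals $I_i=[0.1/\epsilon_i,\,10/\epsilon_i)$ are disjoint, exclude $0$, and satisfy $\pi_i(I_i)\ge\exp(-0.1)-2^{-10}>0.9$. Set $f(t-1)=a_i$ for $t\in I_i$, and $f=0$ elsewhere. By (10), the condition $e(-1)=0$ is a linear system for $a$, with matrix $[\pi_i(I_j)]$ and right-hand side in $[-1,1]^n$. The rows are diagonally dominant with margin $0.8$, so there is a solution with $|a_i|\le5/4$. Then (10) gives $|e_i|\le9/4$.

Now take any causal controller with a bounded tube, and let $R_i$ be the supremum of $|e_i(k)|$ over all plans and times. With $\vartheta=1/100$, the input cancels from $y=e_{i+1}-\vartheta e_i$:
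$$y^+=(1+\epsilon_{i+1})y+\epsilon_{i+1}\big(2c_iv-(1-\vartheta)e_i\big).$$
Since $y$ is bounded,
$$y(k)=\sum_{t\ge0}\pi_{i+1}(t)\big((1-\vartheta)e_i(k+t)-2c_iv(k+t)\big).$$
By causality, the values $v(k+t)$ for $t\ge\tau$ can be changed without affecting $y(k)$. They carry weight at least $1-\tau\epsilon_{i+1}\ge0.99$. Setting them all to $c_i$, and then all to $-c_i$, shows that
$$|y(k)|\le(1-\vartheta)R_i-1.96.$$
Hence $R_{i+1}\le R_i-1.96$, and so $R_1\ge1.96\,(n-1)$. ∎

## 6. Illustrative Examples

The subsystem in Theorem 2 has widely separated time constants. The first example shows that a factor $n$ between $\eta^{\rm lin}$ and $\eta^{\rm plan}$ also occurs for a shift register. Let $n$ be a power of two, $\tau=0$, $|w|\le1$, and
$$e_1(k)=f(k-1)+w(k),\qquad e_{i+1}(k)=e_i(k-1).$$
Let $P_1,P_2$ be the Rudin–Shapiro polynomials of length $n$. Their coefficient vectors $c_1,c_2$ lie in $\{\pm1\}^n$, and $|P_1|^2+|P_2|^2=2n$ on $\mathbb T$. The constraints bound $|f|$, each $|e_i|$, $|c_1^\top e|$ and $|c_2^\top e|$ by $1$.

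A controller that knows the plan applies $f(k)=-w(k+1)$. Only $w(0)$ then enters the register, so $\eta^{\rm plan}\le1$. Under a causal linear law, the impulse response $F$ of $e_1$ has $F_0=1$. Therefore
$$2n=\langle P_1F,P_1\rangle+\langle P_2F,P_2\rangle\le\|P_1F\|_1+\|P_2F\|_1,$$
and $\eta^{\rm lin}\ge n$. Moreover $\|P_1F\|_2^2+\|P_2F\|_2^2\ge2n$, so every causal linear law has $H_\infty$ gain at least $\sqrt n$ to one of these two outputs.

The second example shows that the lead times in Theorem 1 must be equal. Fix $\tau\ge0$ and $a\ge2$. Take $n=m=1$, $A=a$, $B=1$, $\mathbb W=\mathbb U=[-1,1]$ and $\mathbb X=[-a^\tau,a^\tau]$.

With lead time $\tau$ and the plan $w\equiv1$, a bounded state requires $\sum_{k\ge0}a^{-k}\big(f(k)+a^{1-\tau}\big)=0$. Thus $\eta^{\rm plan}\ge a^{1-\tau}$. With lead time $\tau+1$, the law $f(k)=-a^{-\tau}w(k)$ has a finite response and keeps $|e|\le1$, so $\eta^{\rm lin}\le a^{-\tau}$. One extra sample of lead time therefore beats knowledge of the whole plan by the arbitrary factor $a$.

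## 7. Conclusions

For controllable subsystems with symmetric convex constraints and disturbance sets that are sums of centred ellipsoids, an ancillary controller that knows the neighbours' entire plans can shrink the worst-case tube by at most $Cn\sqrt{\log(2\min\{n,m,q\})}$, relative to a causal linear law with the same lead time. The order $n$ is attained. The optimal linear design thus gives a lower bound on the tube of every ancillary controller with that lead time. Larger worst-case gains require plans to be announced earlier, or to be restricted in advance.

The results concern tubes that are valid for all plans, and do not limit the benefit on a particular plan or in closed-loop cost. We have not optimized $C$. We do not know whether the logarithmic factor, or the extra factor in Remark 2, is necessary.
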